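# Wisdom of Crowds with Increasing Self-Confidence and Random Two-Way Conversations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wang's opinion dynamics with increasing self-confidence when no agent holds the truth. Each of $n$ agents starts with an independent unbiased signal and unit self-confidence. At every step one pair, drawn independently from a fixed distribution on a connected network, exchanges opinions, possibly with noise. We prove that if all agents start conversations equally often, the consensus has mean squared error at most $C\sigma^2/n$. Here $\sigma^2$ bounds the variance of the signals and of the noise, and $C$ is an absolute constant. The crowd thus matches a central observer up to a constant factor on every connected network, even if one hub acquires half of all self-confidence. For an arbitrary distribution of pairs, one linear integral equation gives the expected influence of every agent up to absolute constant factors. When all variances are equal, it gives the mean squared error in the same sense. A necessary and sufficient condition for wisdom follows. If the pair is a uniformly random edge of a connected graph, the worst-case error is $\Theta(\sigma^2/\sqrt n)$.

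## 1 Introduction

This paper asks whether agents who grow more confident with every conversation can learn a quantity that none of them knows. We use the model of Wang [1], in which the weight an agent gives to its own opinion increases by one for each opinion it hears. Wang obtained convergence rates in the presence of a static agent, the truth. For systems with zero truth, [1] observes that opinions may oscillate and leaves the analysis open. We analyze the zero-truth system under random two-way conversations. After presenting the model and related work, we determine the accuracy of the consensus on a general network in Section 2. Section 3 derives bounds that do not depend on the network, and Section 4 concludes.

Without a truth, the only information in the system lies in the private signals of the agents. An observer who averaged $n$ signals of variance $\sigma^2$ would have mean squared error $\sigma^2/n$. A sequence of societies is called *wise* if the error of its consensus tends to zero. A basic finding on naive learning is that prominent agents destroy wisdom, because their signals are counted many times [2, 3]. Increasing self-confidence appears to make this worse: a hub speaks to everybody and also becomes the hardest agent to move.

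We show that the hub does no harm to the order of the error. Suppose that the agents place calls equally often, choose whom to call by arbitrary fixed probabilities, and both update after a call. Then the error of the consensus is $O(\sigma^2/n)$, uniformly over all connected networks (Theorem 3.1). Informally, a hub gains confidence only by listening, and so it has already diluted its own signal by the time it becomes hard to move.

This bound follows from a two-sided estimate valid for every network and all calling rates (Theorem 2.4). We associate with the network a deterministic probability vector $\gamma$. The expected influence of agent $i$ lies between $\gamma_i/21$ and $4\gamma_i$, and wisdom holds exactly when $\max_i\gamma_i\to0$ (Corollary 2.5). The main difficulty is uniformity in the network. Influence is largely decided while many agents have had few conversations, so their weights are far from their means, and these weights are dependent.

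### 1.1 The Model

There are $n\ge2$ agents and an unknown number $\theta$. Agent $i$ starts with the opinion $x_i=\theta+\xi_i$ and the self-confidence $w_i=1$. The private signal thus counts as one observation, whereas [1] starts the weights at zero.

At each step, independently of the past, agent $i$ calls agent $j$ with probability $p_{ij}$, where $p_{ii}=0$ and $\sum_{i,j}p_{ij}=1$. The two agents update simultaneously:

$$
x_i\leftarrow\frac{w_ix_i+x_j+\xi}{w_i+1},\qquad
x_j\leftarrow\frac{w_jx_j+x_i+\xi'}{w_j+1},\qquad
w_i\leftarrow w_i+1,\qquad w_j\leftarrow w_j+1. \tag{1}
$$

Here $\xi,\xi'$ are fresh message errors. Throughout the paper we assume that, given the sequence of calls, all signal errors and message errors are independent, with mean zero and variance at most $\sigma^2$. Message errors may vanish. In that case (1) is the update rule of [1] for the graph with the two edges $(i,j)$ and $(j,i)$.

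Define

$$
\kappa_i=\sum_jp_{ij},\qquad r_{ij}=\frac{p_{ij}+p_{ji}}2,\qquad \lambda_i=\sum_jr_{ij}.
$$

Both $\kappa$ and $\lambda$ are probability vectors. Agent $i$ starts a share $\kappa_i$ of the conversations and eventually holds a share $\lambda_i$ of the total self-confidence. We always assume that the network is *connected*, meaning that the pairs with $r_{ij}>0$ form a connected graph. The Euclidean norm is written $\|\cdot\|$.

### 1.2 Relation to Naive Learning and the Wisdom of Crowds

In the DeGroot model the consensus weights form the stationary distribution of the listening matrix. Golub and Jackson [3] showed that a society is wise exactly when its largest weight vanishes. For equal-neighbor averaging on an undirected graph the weights are proportional to the degrees, so a star is not wise. Corollary 2.5 is the counterpart of their criterion for (1).

Elboim, Peres and Peretz [4] studied the asynchronous DeGroot dynamics. For bounded opinions, they bound the variance of the consensus by the maximum degree divided by the number of edges. We follow them in expressing second moments through two backward walks that share the same clocks. In our setting the transition probabilities depend on the entire earlier history, which calls for a different estimate. Como, Fagnani and Proskurnikov [5] study agents who tune their self-confidence in order to reduce their final variance. The agents in (1) perform no such optimization.

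### 1.3 Relation to Bayesian Learning without Recall

Rule (1) is the Gaussian Bayesian update of an agent who treats every message as new evidence [6, 1]. Wang and Chazelle [7] proved that such agents learn if each of them hears a truth at bounded intervals. Uribe and Jadbabaie [8] studied how fast self-confidence may grow when private observations keep arriving. In our setting no new information arrives after time zero.

With one-time Gaussian signals, fully Bayesian agents who know the graph reach the optimal estimate [9]. Naive agents who multiply their neighbors' beliefs weight the signals by eigenvector centrality [10]. Our agents know nothing about the graph and store two numbers each.

### 1.4 Relation to Gossip Algorithms and Interacting Urns

The calling scheme with $\kappa_i=1/n$ is that of randomized gossip [11]. There the two agents move to their midpoint, so the mean opinion is conserved when messages are exact. With noisy messages, convergence can be restored by a decreasing step size common to all agents [12]. Both arguments rely on the two parties taking equal steps. Under (1) their steps may differ by a factor of order $n$.

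Almost sure consensus is known for closely related urn models [13], including one in which both ends of a random edge are reinforced [14]. Lemma 2.1 is a result of this standard kind, included for completeness. Our contribution concerns the accuracy of the limit.

### 1.5 Dynamics in Path Form

By translation we take $\theta=0$. We let each pair $\{i,j\}$ converse at the points of an independent Poisson process of rate $r_{ij}$. The successive pairs then have the law specified in Section 1.1. The set of all conversations is the *schedule*. We write $x_i(t)$ and $w_i(t)$ for the values just before time $t$, and $Z_i(t)=w_i(t)-1$ for the number of conversations of $i$ before $t$. The process $Z_i$ is Poisson of rate $\lambda_i$. Put $W(t)=\sum_iw_i(t)$.

Think of each agent as keeping a list of *records*. Its initial record is its private signal, and each conversation adds the message it receives. Then $x_i(t)$ is the average of the $w_i(t)$ records of $i$. Let $\xi_c$ be the error introduced when record $c$ is created.

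The *backward walk* moves among records. From a message sent by $j$ at time $t$, it moves to a uniformly random one of the $w_j(t)$ records that $j$ held before $t$. It stops at an initial record. Let $q(b,c)$ be the probability, given the schedule, that the walk started at $b$ visits $c$. By induction on time, the value of record $b$ is $\sum_cq(b,c)\xi_c$. For a horizon $T$ we therefore have

$$
Y(T):=\frac1T\sum_iw_i(T)x_i(T)=\sum_ch(c)\,\xi_c,\qquad h(c):=\frac1T\sum_bq(b,c), \tag{2}
$$

where $b$ and $c$ range over the records created before $T$.

A *chain* from $(i,s)$ is a sequence of agents $i=i_0,i_1,\dots,i_k$, with $k\ge0$, together with times $s<t_1<\dots<t_k<T$ such that $i_{l-1}$ and $i_l$ converse at time $t_l$. At that time the chain *departs* from $i_{l-1}$ and *arrives* at $i_l$. Its weight is

$$
\frac1T\prod_{l=1}^k\frac1{w_{i_{l-1}}(t_l)}.
$$

Let $h_i(s)$ be the total weight of the chains from $(i,s)$. Chains are paths of the backward walk read in reverse. Hence $h(c)=h_i(s)$ if $c$ is a record of agent $i$ created at time $s$.

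## 2 Accuracy of the Consensus in a General Network

### 2.1 Convergence

**Lemma 2.1.** *Almost surely, all opinions converge to a common limit $x_\infty$, and for every record $c$ the coefficient $h(c)$ has a limit $\pi(c)$ as $T\to\infty$.*

*Proof.* Almost surely, each pair $\{i,j\}$ has $(r_{ij}+o(1))t$ conversations before time $t$. Fix such a schedule, so that $w_i(t)\sim\lambda_it$. Let $\Xi_i(t)$ be the sum of $\xi_c$ over the records of $i$ at time $t$. Kolmogorov's strong law gives $\Xi_i(t)=O(t^{2/3})$ almost surely.

Put $y_i=x_i-\Xi_i/w_i$. In a conversation with $j$,

$$
y_i\leftarrow\frac{w_iy_i+y_j}{w_i+1}+\frac{\Xi_j}{w_j(w_i+1)}.
$$

So the $k$-th conversation multiplies $y$ by a stochastic matrix and adds a perturbation of size $O(k^{-4/3})$. The perturbations are summable. Thus $y$ is bounded, and $\max_iy_i$ converges because it is nonincreasing up to summable errors.

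Consider the product of these stochastic matrices over $[t,2t)$. Its $j$-th diagonal entry is at least $w_j(t)/w_j(2t)$, which tends to $1/2$. For $i\ne j$, each conversation of $\{i,j\}$ in the interval contributes at least $w_j(t)/(w_j(2t)w_i(2t))$ to the $(i,j)$ entry. That entry is therefore at least $r_{ij}/(4\lambda_i)-o(1)$. By connectivity, for large $t$ all entries of the product over $[t,2^nt)$ exceed some $\delta>0$. The spread $D=\max_iy_i-\min_iy_i$ then satisfies $D(2^nt)\le(1-\delta)D(t)+o(1)$, so it tends to zero.

Since $x_i-y_i\to0$, the opinions have a common limit, and $Y(T)$ has the same limit. The argument also applies when $\xi_c=1$ and all other errors vanish, which gives the convergence of $h(c)$. ∎

We write $\pi_i$ for $\pi(c)$ when $c$ is the initial record of $i$, and call it the *influence* of $i$. It is the coefficient of the signal of $i$ in the consensus. Every backward walk ends at exactly one initial record, so $\sum_i\pi_i=\lim W(T)/T=1$.

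The next bound holds for every schedule.

**Lemma 2.2.** *For every record $b$, we have $\sum_cq(b,c)^2\le3$.*

*Proof.* The record $b$ itself contributes $1$. Let $q_{j,k}$ be the probability that the walk visits the $k$-th record of agent $j$ after its start. Each move into the list of $j$ is a uniform draw from an initial segment of that list, and no record is visited twice. Hence $q_{j,k}\le q_{j,1}$.

Creation times decrease along the walk. So the $k$-th record can be reached only by the first draw that lands among the first $k$ records of $j$. That draw selects it with conditional probability $0$ or $1/k$, which gives $q_{j,k}\le1/k$. Therefore

$$
\sum_kq_{j,k}^2\le\int_0^\infty\min(q_{j,1},1/u)^2\,du=2q_{j,1}.
$$

Finally, $\sum_jq_{j,1}\le1$. ∎

Let $\sigma_c^2$ be the variance of $\xi_c$ given the schedule. We claim that

$$
\mathbb E\sum_c\sigma_c^2\,\pi(c)^2\ \le\ \mathbb E\,x_\infty^2\ \le\ \sigma^2\liminf_{T\to\infty}\mathbb E\sum_ch(c)^2. \tag{3}
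$$

The right inequality is Fatou's lemma applied to (2). For the left one, condition on the schedule. Lemma 2.2 and the triangle inequality give $\sum_ch(c)^2\le3(W(T)/T)^2$. So $Y(T)$ is bounded in $L^2$ and converges weakly to $x_\infty$. The conditional mean of $x_\infty\xi_c$ is thus $\sigma_c^2\pi(c)$, and Bessel's inequality applies.

### 2.2 The Influence Profile

For $a,T>0$, let $g^{a,T}$ be the solution of the linear equation

$$
g^{a,T}_i(s)=\frac1T+\int_s^T\frac{\sum_jr_{ij}\,g_j^{a,T}(t)}{a+\lambda_it}\,dt,\qquad 0\le s\le T. \tag{4}
$$

Iterating (4) gives, with $i_0=i$,

$$
g_i^{a,T}(s)=\frac1T\sum_{k\ge0}\ \sum_{i_1,\dots,i_k}\ \int_{s<t_1<\dots<t_k<T}\ \prod_{l=1}^k\frac{r_{i_{l-1}i_l}\,dt_l}{a+\lambda_{i_{l-1}}t_l}. \tag{5}
$$

This is the deterministic analogue of $h_i(s)$, with $a+\lambda_vt$ in place of $w_v(t)$.

**Lemma 2.3.** *The quantity $g_i^{a,T}(s)$ is at most $1/s$ and is nonincreasing in each of $s$, $a$ and $T$. For $\rho>0$,*

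$$
\rho\,g_i^{a,T}(\rho s)=g_i^{a/\rho,\,T/\rho}(s). \tag{6}
$$

*Moreover, $s\,g_i^{a,T}(s)$ is nondecreasing in $s$.*

*Proof.* Since $1/T+\int_s^Tt^{-2}dt=1/s$, the iterates of (4) started from zero stay below $1/s$. Monotonicity in $s$ and $a$ is visible in (5). If $T'>T$, then $g^{a,T'}$ solves (4) on $[0,T]$ with $1/T$ replaced by $g_i^{a,T'}(T)\le1/T$. This gives monotonicity in $T$. Identity (6) is a change of variables. For $\rho\ge1$ its right side is at least $g_i^{a,T}(s)$, which proves the last claim. ∎

Define the *influence profile* of the network by

$$
g_i(s)=\lim_{T\to\infty}g_i^{1,T}(s),\qquad\gamma_i=g_i(0).
$$

By (6), $g_i^{a,T}(s)$ decreases to $a^{-1}g_i(s/a)$ as $T\to\infty$. By dominated convergence,

$$
g_i(s)=\int_s^\infty\frac{\sum_jr_{ij}g_j(t)}{1+\lambda_it}\,dt. \tag{7}
$$

Because $r$ is symmetric, $\sum_i(1+\lambda_it)g_i^{1,T}(t)$ has zero derivative. It equals $1+n/T$ at $t=T$, so $\sum_i\gamma_i=1$. Also $g_i(t)\le\min(\gamma_i,1/t)$, and hence

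$$
\int_0^\infty g_i(t)^2\,dt\le2\gamma_i. \tag{8}
$$

Set

$$
J=\sum_i\lambda_i\int_0^\infty g_i(t)^2\,dt,\qquad\mathcal E=\|\gamma\|^2+J.
$$

We can now state the main result of this section.

**Theorem 2.4.** *In the model of Section 1.1, on every connected network,*

$$
\frac{\gamma_i}{21}\le\mathbb E\,\pi_i\le4\gamma_i\quad\text{for all }i,\qquad\text{and}\qquad\mathbb E(x_\infty-\theta)^2\le108\,\sigma^2\mathcal E .
$$

*If all signal errors have variance $\sigma^2$ given the calls, then $\mathbb E(x_\infty-\theta)^2\ge\sigma^2\|\gamma\|^2/441$. If the message errors also have variance $\sigma^2$, then $\mathbb E(x_\infty-\theta)^2\ge\sigma^2\mathcal E/441$.*

By (8), we have $(\max_i\gamma_i)^2\le\|\gamma\|^2\le\mathcal E\le3\max_i\gamma_i$. The theorem therefore gives an exact criterion.

**Corollary 2.5.** *Fix $\sigma>0$. Consider a sequence of connected networks in which the signal errors have variance $\sigma^2$ and the message errors have variance at most $\sigma^2$. The mean squared error of the consensus tends to zero if and only if $\max_i\gamma_i\to0$.*

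We prove Theorem 2.4 in the next two subsections, using two published results.

*The Mecke formula* [15, Theorem 4.4]. If $\omega$ is a Poisson process with intensity $\mu$ and $f\ge0$, then

$$
\mathbb E\sum_{\substack{z_1,\dots,z_k\in\omega\\ \text{distinct}}}f(z_1,\dots,z_k;\omega)=\int\mathbb E f\big(z_1,\dots,z_k;\omega\cup\{z_1,\dots,z_k\}\big)\,\mu(dz_1)\cdots\mu(dz_k).
$$

We say that the conversations $z_1,\dots,z_k$ are *inserted* into the schedule.

*Finner's inequality* [16]. Suppose that $f_1,\dots,f_n$ are nonnegative functions of finitely many independent random elements, and that each element enters at most two of the functions. Then $\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^2)^{1/2}$.

### 2.3 The Upper Bound

Chains are arbitrarily long, so a comparison with (5) cannot afford to lose a constant factor at each step. The following inequality loses none. Its offsets $2l$ will be available because every passage of a chain through an agent uses two of that agent's conversations.

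**Lemma 2.6.** *For each agent $v$, let $t_{v,1}\le\dots\le t_{v,k_v}$ be fixed times. Then*

$$
\mathbb E\prod_v\prod_{l=1}^{k_v}\frac1{Z_v(t_{v,l})+2l}\ \le\ \prod_v\prod_{l=1}^{k_v}\frac1{\lambda_vt_{v,l}+\frac12}.
$$

*Proof.* We first show that for a Poisson process $Z$ of rate $\lambda$ and times $u_1\le\dots\le u_k$,

$$
\mathbb E\prod_{l=1}^k\frac1{Z(u_l)+l+\frac12}\le\prod_{l=1}^k\frac1{\lambda u_l+\frac12}. \tag{9}
$$

Let $U=Z(u_1)$ and

$$
\Phi(z)=\prod_{l=1}^k\Big(Z(u_l)-Z(u_1)+z+l-\tfrac12\Big)^{-1}.
$$

The random function $\Phi$ is decreasing and independent of $U$. The left side of (9) is $\mathbb E\,\Phi(U+1)$. The Poisson identity $\lambda u_1\,\mathbb E\,\Phi(U+1)=\mathbb E[U\Phi(U)]$ gives

$$
\big(\lambda u_1+\tfrac12\big)\,\mathbb E\,\Phi(U+1)\le\mathbb E\big[(U+\tfrac12)\Phi(U)\big]=\mathbb E\prod_{l=2}^k\frac1{Z(u_l)+(l-1)+\frac12}.
$$

So (9) follows by induction on $k$.

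Now put $f_v=\prod_l(Z_v(t_{v,l})+2l)^{-1}$. We use $(z+2l)^2\ge(z+2l-\frac12)(z+2l+\frac12)$ and apply (9) with every time listed twice. This yields

$$
\mathbb Ef_v^2\le\prod_l\big(\lambda_vt_{v,l}+\tfrac12\big)^{-2}.
$$

The Poisson process of a pair $\{i,j\}$ enters only $f_i$ and $f_j$, so Finner's inequality finishes the proof. ∎

*Proof of the upper bounds in Theorem 2.4.* The argument has three stages. We reduce to pairs of chains with no common conversation, supply the offsets missing at their starting points, and apply Lemma 2.6.

*Stage 1.* Let $H_{ij}(s)$ be the sum of the products of weights over all ordered pairs of chains, one from $(i,s)$ and one from $(j,s)$, that use no common conversation. We claim that

$$
\sum_ch(c)^2\le3\sum_iH_{ii}(0)+3\sum_{(\{i,j\},s)}\big(H_{ii}(s)+H_{jj}(s)+2H_{ij}(s)\big), \tag{10}
$$

where the last sum is over the conversations before $T$.

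By (2), the left side is $T^{-2}$ times the sum, over starting records $b,b'$, of the expected number of records visited by both of two independent backward walks. Say that the walks *meet* at a conversation if each visits one of its two records. Say that they meet at an initial record if both end there. Walks that never meet have no common record.

Otherwise, stop both walks at their meeting that is latest in real time. Whether a given meeting is the latest depends only on the stopped paths. Given those paths, the continuations are therefore independent backward walks. By Lemma 2.2 and the Cauchy–Schwarz inequality, they have at most $3$ common records in expectation. The stopped paths, read in reverse, form a pair of chains with no common conversation. Summing over these pairs gives (10).

*Stage 2.* Let $c$ be a record of $i$ created at time $s$. Define $H_{ii}^{+M}(s)$ like $H_{ii}(s)$, but with $w_i(t)+M$ in place of $w_i(t)$ for $t>s$. We claim that

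$$
H_{ii}(s)\le(M+1)^2H_{ii}^{+M}(s). \tag{11}
$$

Give agent $i$ at time $s$ an additional $M$ dummy records, at which the backward walk stops. The modified walk can be coupled with the original one so that the two agree until the modified walk draws a dummy. Suppose two original walks both reach $c$ with no common conversation later than $s$. Then each modified walk reaches $c$ or a dummy, again with no common conversation later than $s$. There are $(M+1)^2$ pairs of such endpoints, and each accounts for weight at most $H_{ii}^{+M}(s)$. This proves (11).

We take $M=2$ for the terms $H_{ii}(0)$. We take $M=1$ for the terms $H_{ii}(s)$ and $H_{jj}(s)$ of a conversation, and leave $H_{ij}(s)$ unchanged. In every case, each of the two chains can now be assigned its own non-initial record at its starting agent. This is either a dummy or a record of the conversation at time $s$.

*Stage 3.* Apply the Mecke formula to the conversations of the two chains, together with the conversation at time $s$ if there is one. These conversations are all distinct. Let $t_{v,1}<t_{v,2}<\dots$ be the times at which either chain departs from $v$.

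The first $l$ departures end $l$ different stays at $v$. Each stay began with an inserted arrival or with a record assigned in Stage 2. The first $l-1$ departures add $l-1$ further records. Counting also the initial record, the weight of $v$ at time $t_{v,l}$ is at least $Z_v(t_{v,l})+2l$, where $Z_v$ counts only the conversations that were not inserted.

By Lemma 2.6, we may replace each factor $1/w_v(t)$ by $1/(\frac12+\lambda_vt)$ to bound the expectation. The sum over the two chains then splits into two copies of (5). Writing $\phi=g^{1/2,T}$, we obtain from (10) and (11) that

$$
\begin{aligned}
\mathbb E\sum_ch(c)^2&\le27\sum_i\phi_i(0)^2+3\int_0^T\sum_{i<j}r_{ij}\big(4\phi_i^2+4\phi_j^2+2\phi_i\phi_j\big)\,ds\\
&\le27\sum_i\phi_i(0)^2+15\sum_i\lambda_i\int_0^T\phi_i(s)^2\,ds.
\end{aligned}
$$

As $T\to\infty$ we have $\phi_i(s)\to2g_i(2s)$. By Lemma 2.3 and dominated convergence, the right side tends to $108\|\gamma\|^2+30J$. The upper bound on the error now follows from (3).

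Finally, apply Stages 2 and 3 to a single chain from $(i,0)$, with one dummy. This gives $\mathbb E\,h_i(0)\le2\phi_i(0)$, and Fatou's lemma yields $\mathbb E\,\pi_i\le4\gamma_i$. ∎

### 2.4 The Lower Bound

For a lower bound the inserted conversations work against us, since a chain that returns often to an agent inflates that agent's weight. We show that a larger constant $a$ pays for these returns.

**Lemma 2.7.** *For all $i$ and $0\le s<T$, we have $\mathbb E\,h_i(s)\ge g_i^{21,T}(s)$. The same holds if one conversation is inserted at time $s$.*

*Proof.* Put $a=21$ and $\phi=g^{a,T}$. Apply the Mecke formula to a chain, and let $t_{v,l}$ be the time of its $l$-th departure from $v$. Before that time, the inserted conversations of $v$ consist of at most $l$ arrivals, $l-1$ departures, and possibly one conversation at time $s$. So

$$
\mathbb E\,w_v(t_{v,l})\le\lambda_vt_{v,l}+2l+1\le\lambda_vt_{v,l}+3l.
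$$

The function $(z_1,\dots,z_k)\mapsto\prod_lz_l^{-1}$ is convex on the positive orthant. By Jensen's inequality, $\mathbb E\,h_i(s)$ is at least the series (5) with each denominator $a+\lambda_vt_{v,l}$ replaced by $3l+\lambda_vt_{v,l}$.

Let $X$ be the Markov process on the agents, run until time $T$, that jumps from $y$ to $z$ at time $u$ with rate

$$
\frac{r_{yz}\,\phi_z(u)}{(a+\lambda_yu)\,\phi_y(u)}.
$$

These rates are bounded on $[0,T]$. By (4), the total rate out of $y$ is $-\phi_y'(u)/\phi_y(u)$. Hence $X$ stays at $y$ throughout $[u,u']$ with probability $\phi_y(u')/\phi_y(u)$. The factors $\phi$ telescope along a path. So the density of a path started at $(i,s)$ is the corresponding term of (5) divided by $\phi_i(s)$.

Write $\mathbb E_X$ for expectation over this process. Using $z\ge e^{1-1/z}$ and Jensen's inequality, we get

$$
\frac{\mathbb E\,h_i(s)}{\phi_i(s)}\ \ge\ \mathbb E_X\prod_{v,l}\frac{a+\lambda_vt_{v,l}}{3l+\lambda_vt_{v,l}}\ \ge\ \exp\Big(\sum_v\mathbb E_X\sum_l\frac{a-3l}{a+\lambda_vt_{v,l}}\Big).
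$$

Fix $v$, and put $\beta(t)=1/(a+\lambda_vt)$ and $t_*=a/\lambda_v$. Since $a=3\cdot7$, it suffices to prove

$$
\mathbb E_X\sum_ll\,\beta(t_{v,l})\le7\,\mathbb E_X\sum_l\beta(t_{v,l}). \tag{12}
$$

We use two facts about $X$.

First, its total jump rate at time $u$ is at most $1/u$. This holds because $u\phi_y(u)$ is nondecreasing, by Lemma 2.3.

Second, from any starting agent and time, the expected number of departures from $v$ before $t_*$ is at most $2$. By the strong Markov property we may assume that $X$ starts at $v$, at some time $t$. Set

$$
f_z(u)=\frac{\mathbb P(X_u=z)\,\phi_v(t)}{(a+\lambda_zu)\,\phi_z(u)}.
$$

The forward equation of $X$ becomes $\big((a+\lambda_zu)f_z\big)'=\sum_yr_{zy}f_y$, that is,

$$
(a+\lambda_zu)f_z'=\sum_yr_{zy}(f_y-f_z).
$$

So $\max_zf_z$ is nonincreasing, and it is initially at most $1/a$. The expected rate of arrivals at $v$ at time $u$ is therefore

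$$
\frac{\phi_v(u)}{\phi_v(t)}\sum_yr_{vy}f_y(u)\le\frac{\lambda_v}a.
$$

The expected number of returns before $t_*$ is thus at most $1$, which proves the second fact.

Now start $X$ at any agent at time $t$, and consider the expected sum of $\beta$ over all later departures from $v$. If $t\ge t_*$, the first fact bounds it by

$$
\int_t^\infty\frac{du}{\lambda_vu^2}=\frac1{\lambda_vt}\le2\beta(t).
$$

If $t<t_*$, the two facts together bound it by $2/a+1/a\le6\beta(t)$. To finish, write

$$
\sum_ll\,\beta(t_{v,l})=\sum_l\Big(\beta(t_{v,l})+\sum_{l'>l}\beta(t_{v,l'})\Big)
$$

and apply the strong Markov property at each $t_{v,l}$. This gives (12). ∎

*Proof of the lower bounds in Theorem 2.4.* We have $h(c)\le W(T)/T$, and every moment of $W(T)/T$ is bounded for $T\ge1$. So we may pass to the limit in Lemma 2.7, obtaining $\mathbb E\,\pi_i\ge\gamma_i/21$. Together with (3) and $\mathbb E\,\pi_i^2\ge(\mathbb E\,\pi_i)^2$, this gives the first lower bound on the error.

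For the second, fix $S<T$ and sum over the records created before $S$. Agent $i$ receives messages at total rate $\lambda_i$. The Mecke formula, Jensen's inequality and Lemma 2.7 give

$$
\mathbb E\sum_{c\text{ before }S}h(c)^2\ge\sum_ig_i^{21,T}(0)^2+\sum_i\lambda_i\int_0^Sg_i^{21,T}(s)^2\,ds.
$$

The sum on the left is at most $W(S)(W(T)/T)^2$, so it is uniformly integrable as $T\to\infty$. Letting first $T$ and then $S$ tend to infinity, we find

$$
\mathbb E\sum_c\pi(c)^2\ge\frac{\|\gamma\|^2}{441}+\frac J{21}\ge\frac{\mathcal E}{441}.
$$

Inequality (3) completes the proof. ∎

## 3 Bounds for All Social Networks

### 3.1 Random Calls

One might expect the error to be governed by the shares $\lambda_i$ of self-confidence. It is in fact bounded in terms of the shares $\kappa_i$ of calls *placed*, however the calls are received.

**Theorem 3.1.** *In the model of Section 1.1, on every connected network,*

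$$
\mathbb E(x_\infty-\theta)^2\le C\sigma^2\sum_i\kappa_i^2,\qquad C=6912.
$$

*In particular, suppose that all agents place calls equally often. Then, whatever probabilities they use to choose their partners,*

$$
\mathbb E(x_\infty-\theta)^2\le\frac{C\sigma^2}n,\qquad\text{and}\qquad\mathbb E\sum_{i\in S}\pi_i\le32\sqrt{|S|/n}\quad\text{for every set }S\text{ of agents}.
$$

*Proof.* Consider the energy

$$
F(t)=\sum_i(1+\lambda_it)\,g_i(t)^2.
$$

We have $F(0)=\|\gamma\|^2$ and $F(t)\le(n+t)/t^2\to0$. By (7),

$$
F'=\sum_i\lambda_ig_i^2-2\sum_{i,j}r_{ij}g_ig_j=\sum_i\lambda_ig_i^2-2\sum_{i,j}p_{ij}g_ig_j.
$$

We split each cross term unequally between the caller and the receiver, using $2g_ig_j\le4g_i^2+g_j^2/4$. Since $\sum_jp_{ij}=\kappa_i$ and $\sum_ip_{ij}\le2\lambda_j$, this gives

$$
F'\ge\frac12\sum_i\lambda_ig_i^2-4\sum_i\kappa_ig_i^2.
$$

Integrating over $[0,\infty)$ and using (8), we obtain

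$$
\|\gamma\|^2+\frac J2\le8\sum_i\kappa_i\gamma_i\le8\|\kappa\|\,\|\gamma\|.
$$

It follows that $\|\gamma\|\le8\|\kappa\|$ and

$$
\mathcal E\le16\|\kappa\|\,\|\gamma\|-\|\gamma\|^2\le64\|\kappa\|^2.
$$

Theorem 2.4 now gives the error bound with $C=108\cdot64$. It also gives

$$
\mathbb E\sum_{i\in S}\pi_i\le4\sqrt{|S|}\,\|\gamma\|\le32\sqrt{|S|}\,\|\kappa\|.
$$

Under equal calling rates, $\|\kappa\|^2=1/n$. ∎

We have not tried to optimize the constants. The order $1/n$ is optimal on every network: if the signals have variance $\sigma^2$, then (3) and $\sum_i\pi_i=1$ show that the error is at least $\sigma^2/n$. The last claim of the theorem says that, under equal calling rates, the initial opinions of any fixed set of $o(n)$ agents have vanishing expected influence, however well connected those agents are.

### 3.2 Random Edge Sequence

Another natural scheme selects a uniformly random edge of a graph at every step. Agents of high degree then start more conversations, but wisdom still holds on every connected graph.

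**Theorem 3.2.** *Suppose the conversing pair is a uniformly random edge of a connected simple graph with $n$ vertices and $m$ edges. With $C$ as in Theorem 3.1,*

$$
\mathbb E(x_\infty-\theta)^2\le C\sigma^2\sqrt{2/m}=O(\sigma^2/\sqrt n).
$$

*Proof.* The dynamics does not depend on which member of a pair places the call. So we may let the endpoint of smaller degree be the caller, breaking ties arbitrarily. This is a standard orientation. If an agent is the caller on $k$ edges, then each of its $k$ partners has degree at least $k$, so $k^2\le2m$. Hence $\|\kappa\|^2\le\max_i\kappa_i\le\sqrt{2m}/m$. Now apply Theorem 3.1 and $m\ge n-1$. ∎

To see that the order is tight, we first bound $\gamma_i$ directly. From (7), $g_j(u)\le1/u$ and $1+z\ge2\sqrt z$, we get

$$
g_j(t)\le\int_t^\infty\frac{\lambda_j\,du}{u(1+\lambda_ju)}\le\sqrt{\lambda_j/t}.
$$

We substitute this into (7) and use $\int_0^\infty z^{-1/2}(1+z)^{-1}dz<4$. The result is

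$$
\gamma_i\le4\sum_jr_{ij}\sqrt{\lambda_j/\lambda_i}. \tag{13}
$$

For $n\ge50$, take a clique $K$ on $k=\lceil6\sqrt n\,\rceil+1$ vertices and attach a path on the remaining vertices by one of its ends. Then $m\ge18n$. On each edge $r_{ij}=1/(2m)$, and $\lambda_j/\lambda_i$ is the ratio of the degrees. By (13),

$$
\sum_{i\notin K}\gamma_i\le\frac2m\big(2\sqrt2\,n+\sqrt k\big)\le\frac{8n}m<\frac12.
$$

The clique therefore carries at least half of $\gamma$, so $\|\gamma\|^2\ge1/(4k)$. Combining this with Theorem 2.4 gives the following.

**Proposition 3.3.** *For every $n\ge50$ there is a connected graph on $n$ vertices for which uniformly random edges and signals of variance $\sigma^2$ give $\mathbb E(x_\infty-\theta)^2=\Omega(\sigma^2/\sqrt n)$, even with exact messages.*

### 3.3 Discussions: Frozen Confidence, One-Way Calls and Simultaneous Calls

Theorem 3.1 fails if any one of three features of the model is removed. Consider the star in which all agents call equally often, every other agent calls agent 1, and agent 1 calls agent 2. Here $\lambda_1=1/2$. Take exact messages and signals of variance $\sigma^2$.

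*Self-confidence must be acquired by listening.* Freeze the weights at $w_i=L\lambda_i$ with $L\ge n$. These are the proportions that the increasing weights approach. The update then conserves $\sum_i(w_i+1)x_i$. So agent 1 has weight $(L/2+1)/(L+n)\ge1/4$ in the consensus.

*Conversations must be two-way.* If only the caller updates, agents 1 and 2 hear only each other. Their opinions remain convex combinations of two signals, so their mean squared error never falls below $\sigma^2/2$.

*Conversations must not all happen at once.* Suppose that every edge of the star is used in both directions at every step, as in the fixed-graph dynamics of [1], with unit initial weights. After two steps, the signal of agent 1 has coefficient $(n+1)/(4n-2)$ at the hub and $(1+1/n)/3$ at each leaf. Both exceed $1/4$, and further averaging preserves this bound.

In each variant the error stays of order $\sigma^2$ as $n$ grows. Under (1), it is of order $\sigma^2/n$ on the same star.

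## 4 Conclusion

We analyzed opinion dynamics with increasing self-confidence and zero truth, for unit initial weights and independent, identically distributed two-way conversations. On every connected network, the influence profile gives the expected influence of each agent up to absolute constants and decides whether the crowd is wise. When all agents place calls equally often, the mean squared error is $O(\sigma^2/n)$ whatever the network. With uniformly random edges, its worst-case order is $\sigma^2/\sqrt n$. These results concern the limiting opinion. They do not bound the time needed to approach it, and they do not cover calling probabilities that change with time or depend on the opinions.
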